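# From quadrants to monotone failure regions: a uniform bivariate Pickands-Balkema-de Haan Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bivariate tail estimators usually target the joint survival function, whereas a structure fails when the observation enters an upper set of arbitrary shape. We consider laws with continuous margins and positive joint survival function, and measure excesses by dilation in exponential margins. We prove that the excesses over all rare upper sets are uniformly close to generalized Pareto laws if and only if the survival function satisfies a threshold stability condition. The limit is then exponential. The condition requires no density and is met in both dependence classes. The equivalence is false in dimension three.

The proof rests on a comparison theorem. Under the same condition, a small relative error $\eta$ on quadrants gives a relative error $O(\sqrt\eta)+o(1)$ on all rare upper sets, and the square root is optimal. Without any tail condition, we determine the worst error for each such law and each upper set up to absolute constants. We also obtain a sharp bound for totally positive densities in every dimension.

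*Keywords:* Extreme Value Theory, Peaks Over Threshold method, failure region, tail dependence, total positivity.

*MSC:* 60G70, 62G32, 62H05, 60E15.

## 1. Introduction

The POT (Peaks-Over-Threshold) method approximates the excesses over a high threshold by a generalized Pareto distribution (GPD), with survival function

$$\overline V_{\xi,\sigma}(x)=(1+\xi x/\sigma)_+^{-1/\xi},\qquad x\ge0,\ \sigma>0,\ \xi\in\mathbb R, \tag{1}$$

read as $e^{-x/\sigma}$ for $\xi=0$. Balkema and de Haan (1974) and Pickands (1975) determined when this is legitimate. On the line, every monotone exceedance event is a half-line. In the plane it can be any upper set, such as the set of wave heights and water levels at which a dike fails (Coles and Tawn, 1994). We call these sets *failure regions*, and ask when the POT approximation holds for all of them at once.

Our starting point is the paper of Di Bernardino, Maume-Deschamps and Prieur (2013), which builds on Juri and Wüthrich (2003). These authors assume that the survival copula $C^*$ satisfies

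$$\lim_{t\to0}\frac{C^*(tx,ty)}{C^*(t,t)}=G(x,y),\qquad x,y>0. \tag{2}$$

They derive a limit for the excesses over a quadrant with matched thresholds, and an estimator of the joint distribution function in both dependence classes. Three questions remain. They note that the right definition of a bivariate exceedance is unclear. They need a separate model for the lateral regions, which (2) does not describe. Finally, one would like to know what an accurate distribution function says about failure regions other than quadrants.

We recall the closest results. Failure probabilities are estimated by de Haan and Sinha (1999), Draisma *et al.* (2004) and Drees and de Haan (2015), for regions whose standardized shape is fixed. Wadsworth and Tawn (2013) proposed extrapolation along rays in exponential margins. They obtain ratio limits for quadrants on a fixed ray and, under smoothness assumptions, for fixed sets translated along it. De Valk (2016) uses the same dilation for general sets, with accuracy on the logarithmic scale. For density approximations, Gupta and Deo (2026) obtain relative accuracy under regular variation and logarithmic accuracy for Weibull-type laws. The comparison of $P(rA)$ with $P(A)^r$ over upper sets goes back to reliability theory (Block and Savits, 1980).

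We adopt this dilation and obtain a necessary and sufficient condition for ratio limits that are uniform over all failure regions. The condition involves quadrants only. The general idea is to replace a region by a staircase. The number of steps grows as the region becomes rare, so the errors on the quadrants could accumulate. In the plane they do not, because the quadrants of a staircase overlap little.

Bounded overlap of rectangles is a familiar tool in harmonic analysis (Córdoba and Fefferman, 1975). For absolute errors and Lebesgue measure, passing from boxes to larger classes of sets at the cost of a $d$-th root is classical (Niederreiter and Wills, 1975). Failure probabilities have also been bounded through one-sided bounds on the copula (Embrechts *et al.*, 2003). Our bounds concern relative errors on arbitrarily rare events.

Section 2 states the limit theorem (Theorem 2.1). Section 3 contains three comparison theorems and an example showing their sharpness. Section 4 verifies the condition for standard copulas, and Section 5 gives consequences for estimation. Proofs are collected in the Appendix.

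**Remark 1** Vector operations and inequalities are componentwise. A failure region is a Borel set $A$, neither empty nor the whole space, such that $z\in A$ and $z'\ge z$ imply $z'\in A$. We write $Q_z=\{z':z'\ge z\}$ and $\mathbf 1=(1,1)$. For the law $P$ under study, $S(z)=P(Q_z)$ and $H=-\log S$. The constant $K$ may change from line to line.

## 2. On the Pickands-Balkema-de Haan Theorem for failure regions

Let $(X,Y)$ have continuous marginal survival functions $\overline F_X,\overline F_Y$. Fix base levels $u_X,u_Y\in[-\infty,\infty)$ with $\pi_1=\overline F_X(u_X)>0$ and $\pi_2=\overline F_Y(u_Y)>0$. Put

$$Z_1=\Big(\log\frac{\pi_1}{\overline F_X(X)}\Big)_+,\qquad Z_2=\Big(\log\frac{\pi_2}{\overline F_Y(Y)}\Big)_+ .$$

Let $P$ be the law of $Z$ on $E=[0,\infty)^2$, so that $P(Z_j>t)=\pi_je^{-t}$ for $t\ge0$. **We assume that $S>0$ on $E$.**

With base levels $-\infty$ we have $S(z)=C^*(e^{-z_1},e^{-z_2})$. Finite base levels censor the low values: the failure regions of $E$ then describe events that depend on $(X\vee u_X,Y\vee u_Y)$.

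**Definition 2.1** The *excess survival function* of a failure region $A\subset E$ is

$$\overline F_A(x)=P\big[Z\in(1+x)A\mid Z\in A\big],\qquad x\ge0 .$$

We use the following threshold stability condition on quadrants.

- **Condition Q:** for every $s>0$,
$$H\Big(\big(1+\tfrac{s}{H(z)}\big)z\Big)-H(z)\longrightarrow s\qquad\text{as }H(z)\to\infty .$$

By monotonicity, the convergence is locally uniform in $s\ge0$. With base levels $-\infty$, Condition Q says that $C^*(u^r,v^r)\sim C^*(u,v)^r$ when $C^*(u,v)\to0$, $r\ge1$ and $(r-1)\log C^*(u,v)$ stays bounded.

**Theorem 2.1** *In the setting above, the following statements are equivalent. The limits are taken as $P(A)\to0$, uniformly over all failure regions $A\subset E$.*

*(a) Condition Q holds.*

*(b)* $\displaystyle\sup_{s\ge0}\Big|\overline F_A\Big(\frac{s}{\log(1/P(A))}\Big)-e^{-s}\Big|\to0.$

*(c)* $\displaystyle\inf_{\xi\in\mathbb R,\ \sigma>0}\ \sup_{x\ge0}\big|\overline F_A(x)-\overline V_{\xi,\sigma}(x)\big|\to0.$

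Statement (c) lets the GPD depend arbitrarily on the region. The theorem shows that the approximating law is nevertheless forced: it is exponential, with a scale that depends only on the probability of the region. In this sense all monotone definitions of an exceedance give the same limit.

**Remark 2** Take base levels $-\infty$ and suppose that (2) holds with $G$ positive and homogeneous of order $\theta$. If $z_1-z_2$ stays bounded, then $H(z)\sim\theta z_1$. The dilation in Condition Q is then asymptotically a translation by $(s/\theta)\mathbf 1$, so (2) gives the required limit near the diagonal. Condition Q asks for it in the lateral regions too, but makes no reference to $G$.

The theorem is specific to the plane.

**Proposition 2.1** *There is a trivariate law with standard exponential margins and positive survival function that satisfies Condition Q on orthants, but satisfies neither (b) nor (c).*

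## 3. Comparing quadrants and failure regions

Throughout this section $\nu$ is a nonnegative Borel measure, for instance a fitted model. It need not have the margins of $P$, and no regularity is required of it.

### 3.1. Threshold stable case

We keep the setting of Section 2. For $T>1$ put $T^*=T+4\log T$ and

$$\mathcal W_T=\{z\in E:T-1\le H(z)\le T^*\},$$

$$\omega(T)=T^{-2}+\sup_{z\in\mathcal W_T,\ 0\le s\le1}\big|H\big((1+s/T)z\big)-H(z)-s\big| .$$

Condition Q implies $\omega(T)\to0$, since $H(z)/T\to1$ uniformly on $\mathcal W_T$.

**Theorem 3.1** *There are absolute constants $c,K>0$ with the following property. Suppose that $T\ge H(\mathbf 1)+2$, that $\eta+\omega(T)\le c$, and that*

$$|\nu(Q_z)-S(z)|\le\eta S(z)\qquad\text{for all }z\in\mathcal W_T .$$

*Then every failure region $A\subset E$ with $P(A)=e^{-T}$ satisfies*

$$\Big|\frac{\nu(A)}{P(A)}-1\Big|\le K\sqrt{\eta+\omega(T)}. \tag{3}$$

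### 3.2. General bivariate case

Now let $P$ be any law on $\mathbb R^2$ with continuous margins and $S>0$. For a failure region $A\subset\mathbb R^2$, define the worst error

$$D_A(\eta)=\sup\big\{|\nu(A)-P(A)|:\ |\nu(Q_z)-S(z)|\le\eta S(z)\text{ for all }z\big\}.$$

The line $x-y=w$ meets $A$ in a half-line, whose endpoint we denote by $\gamma(w)$. No point of this boundary curve lies strictly above another in both coordinates. Hence $\gamma$ is Lipschitz, with nondecreasing first coordinate and nonincreasing second coordinate.

**Definition 3.1** For $w\le w'$, let $R(w,w')$ be the closed rectangle with opposite corners $\gamma(w)$ and $\gamma(w')$. It is *$\eta$-light* if

$$P\big(R(w,w')\big)\le\eta\,S\big(\gamma(w)\vee\gamma(w')\big). \tag{4}$$

Let $\kappa_A(\eta)$ be the supremum of $\sum_iP(R(w_{i-1},w_i))$ over the finite chains $w_0<\dots<w_N$ whose rectangles are all $\eta$-light.

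**Theorem 3.2** *For every such $P$, every failure region $A$ and every $0<\eta\le1$,*

$$\tfrac1{11}\big(\kappa_A(\eta)+\eta P(A)\big)\le D_A(\eta)\le5\big(\kappa_A(\eta)+\eta P(A)\big).$$

Thus relative accuracy passes from quadrants to a family of regions exactly when $\kappa_A(\eta)/P(A)\to0$ uniformly on that family as $\eta\to0$. The only obstruction is mass concentrated near a decreasing curve, with nearness measured by (4).

### 3.3. Positively dependent case

A density $f$ on $\mathbb R^d$ is totally positive (MTP$_2$) if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. Positive dependence gives a comparison in every dimension, with no assumption on the tail.

**Theorem 3.3** *Let $d\ge2$. Assume that $P$ has an MTP$_2$ density on $\mathbb R^d$, or that $d=2$, the margins are continuous and the second coordinate is stochastically increasing in the first. Let $0<p\le1$, $\ell=\log(e/p)$ and $0<\eta\le\ell^{1-d}$. If*

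$$|\nu(Q_z)-S(z)|\le\eta\max\{S(z),p\}\qquad\text{for all }z,$$

*then every failure region $A$ satisfies*

$$|\nu(A)-P(A)|\le K_d\,(\eta\,\ell^{d-1})^{1/d}\max\{P(A),p\}, \tag{5}$$

*where $K_d$ depends only on $d$.*

**Proposition 3.1** *Let $P$ be the law of $d\ge2$ independent standard exponential variables. Let $0<\varepsilon\le1$, and let $n\ge2d/\varepsilon$ be an integer. There are a law $\nu$ with the same margins and a failure region $A$ such that, with $p=P(A)$ and $\ell=\log(e/p)$,*

$$\ell\asymp n\varepsilon,\qquad \frac{\nu(A)}{P(A)}-1\asymp\varepsilon,\qquad |\nu(Q_z)-S(z)|\le K\varepsilon^d\min\{S(z),\,p\,\ell^{1-d}\}\quad\text{for all }z.$$

*All constants depend only on $d$.*

Hence (5) has the optimal order. Taking $d=2$ and letting $n\to\infty$ shows that the square root of $\eta$ in (3) is also optimal.

## 4. Illustrations with classical copulas

**Proposition 4.1** *Condition Q holds in each of the following cases.*

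*(i) The base levels are $-\infty$, the limit $R(x,y)=\lim_{t\to0}C^*(tx,ty)/t$ exists, $R(1,1)>0$ and $R(1,\infty)=R(\infty,1)=1$.*

*(ii) The base levels are $-\infty$ and $C^*=C_0h$, where $C_0$ is an extreme value copula and $h$ is continuous and positive on $[0,1]^2$.*

*(iii) The base levels are the medians, and the copula is Gaussian or Student with correlation in $(-1,1)$.*

Case (i) is asymptotic dependence with no spectral mass on the axes. It includes the logistic and survival Clayton copulas with positive tail dependence. Case (ii) includes all inverted extreme value copulas, whose singular parts may lie off the diagonal. With $C_0(u,v)=uv$, it also includes every copula whose density is continuous and positive on the closed square, such as the Frank copula.

## 5. Estimating failure probabilities

We return to the setting of Section 2. Theorem 3.1 reduces the estimation of all failure probabilities to that of the joint survival function. Convergence of suprema is understood in outer probability.

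**Corollary 5.1** *Assume Condition Q. Let $0\le p_n<t_n\to0$ and $p_n^*=p_n/\log^4(1/p_n)$, with $p_n^*=0$ if $p_n=0$. For any random measures $\widehat P_n$ on $E$,*

$$\sup_{p_n^*\le S(z)\le et_n}\Big|\frac{\widehat P_n(Q_z)}{S(z)}-1\Big|\xrightarrow{\mathbb P}0\quad\Longrightarrow\quad\sup_{p_n\le P(A)\le t_n}\Big|\frac{\widehat P_n(A)}{P(A)}-1\Big|\xrightarrow{\mathbb P}0,$$

*where the second supremum runs over failure regions.*

*Proof:* If $p_n\le e^{-T}\le t_n$, the first supremum covers $\mathcal W_T$. Apply Theorem 3.1. $\square$

Since the conclusion is uniform, the region may be chosen after seeing the data. The deterministic case is also useful. Suppose that $Z$ satisfies Condition Q, and that the survival function of $\widetilde Z\in E$ is equivalent to $S$ as $S\to0$. Then $\varphi(\widetilde Z)$ and $\varphi(Z)$ have equivalent upper tails for every unbounded nondecreasing Borel loss $\varphi:E\to\mathbb R$.

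### 5.1. Asymptotically dependent case

In case (i) of Proposition 4.1, write $R(x,y)=\int_0^1\min\{wx,(1-w)y\}\,\Phi(dw)$, where $\int w\,d\Phi=\int(1-w)\,d\Phi=1$. Let $\widehat\Phi_n$ be a weakly consistent estimator of $\Phi$, such as the rank-based one of Einmahl *et al.* (2001) after a change of norm. Let $\widehat R_n$ be the corresponding integral, and define a measure by $\widehat P_n(Q_z)=\widehat R_n(e^{-z_1},e^{-z_2})$.

The monotone functions $\widehat R_n(1,\cdot)$ converge pointwise in probability. They are bounded by $\int w\,d\widehat\Phi_n$, which tends to $1=R(1,\infty)$. They therefore converge uniformly on $[1,\infty)$, and the same holds for $\widehat R_n(\cdot,1)$. By homogeneity, $\sup|\widehat R_n/R-1|\to0$ in probability.

By (9) below, $S(z)\sim R(e^{-z_1},e^{-z_2})$ as $S(z)\to0$. So Corollary 5.1 applies with $p_n=0$. On the standardized scale, the estimator is uniformly ratio consistent over all rare failure regions, however small their probability. No second-order condition or spectral density is needed.

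### 5.2. Asymptotically independent case

For an inverted extreme value copula and base levels $-\infty$, we have $S=e^{-l}$, where $l$ is a stable tail dependence function. Let $\widehat l_n$ be an estimator that is itself such a function and satisfies $\sup|\widehat l_n/l-1|=O_{\mathbb P}(\delta_n)$. Corollary 5.1 applies to the law with survival function $e^{-\widehat l_n}$ whenever $\delta_n\log(1/p_n)\to0$.

## Appendix: proofs and auxiliary results

Let $z^1,\dots,z^N$ have nondecreasing first coordinates and nonincreasing second coordinates. For any point $y$, the indices $i$ with $y\ge z^i$ form an interval. Therefore

$$1_{\bigcup_iQ_{z^i}}=\sum_{i=1}^N1_{Q_{z^i}}-\sum_{i=1}^{N-1}1_{Q_{z^i\vee z^{i+1}}}. \tag{6}$$

The same identity holds for open quadrants.

**Proof [Theorem 3.1]:**

We use that $r\mapsto H(rz)$ is continuous on $(0,\infty)$, because the margins have no positive atoms.

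Put $\varepsilon=\sqrt{\eta+\omega(T)}$, so that $1/T\le\varepsilon\le\sqrt c$. Choosing $c$ small makes $\varepsilon$ small and $T$ large. Let

$$q=1+\varepsilon/T,\qquad\Gamma=\{0\}\cup\{q^j:j\in\mathbb Z\}.$$

Call a finite union of quadrants *admissible* if its minimal corners lie in $(\Gamma\cap[0,T^*])^2$ and satisfy $H\ge T-1$.

*Step 1.* We show that if $D$ is admissible and $|\mu(Q_z)-S(z)|\le2\varepsilon^2S(z)$ on $\mathcal W_T$, then

$$|\mu(D)-P(D)|\le32\varepsilon P(D)+4\varepsilon e^{-T}. \tag{7}$$

Order the minimal corners $z^1,\dots,z^N$ so that the first coordinates increase strictly and the second decrease strictly. Since $H(z^i)>H(\mathbf 1)$, each corner has a coordinate greater than 1. Hence

$$N\le2\log T^*/\log q\le4T^2\log T^*\le T^3 .$$

If $H(z)>T^*$, continuity gives $\rho<1$ with $H(\rho z)=T^*$. Both $\mu(Q_z)$ and $S(z)$ are then at most $2e^{-T^*}$. So the terms of (6) with corners outside $\mathcal W_T$ contribute at most $4Ne^{-T^*}\le4\varepsilon e^{-T}$ to the error.

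For the other terms, let $k=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Since $q^k\ge1+1/T$, every $z^i\in\mathcal W_T$ satisfies

$$S(q^kz^i)\le e^{-1+\omega(T)}S(z^i)\le\tfrac12S(z^i).$$

A point lying above both $z^{i-k}$ and $z^{i+k}$ lies above $q^kz^i$. Since the indices of the corners below a point form an interval, each point belongs to at most $2k$ of the sets $Q_{z^i}\setminus Q_{q^kz^i}$. It follows that

$$\sum_{z^i\in\mathcal W_T}S(z^i)\le2\sum_iP\big(Q_{z^i}\setminus Q_{q^kz^i}\big)\le4kP(D).$$

If $z^i\vee z^{i+1}\in\mathcal W_T$, then $z^i\in\mathcal W_T$ and $S(z^i\vee z^{i+1})\le S(z^i)$. The terms of (6) with corners in $\mathcal W_T$ thus contribute at most $2\varepsilon^2\cdot8kP(D)$. This proves (7).

*Step 2.* We enclose $A$ between limits of admissible sets. We have $(q-1)T^*<1$ and $\log(1/\pi_j)\le H(\mathbf 1)-1\le T-3$. So there are positive $a_1,a_2\in\Gamma$ with

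$$T^*-2\le a_j+\log(1/\pi_j)\le T^*-1 .$$

Let $L=Q_{(a_1,0)}\cup Q_{(0,a_2)}$. Both corners lie in $\mathcal W_T$, so $P(L)$ and $\nu(L)$ are at most $4e^{2-T^*}\le\varepsilon e^{-T}$.

Let $\lfloor z\rfloor$ denote $z$ rounded down to $\Gamma^2$, and put $B=\bigcup_{z\in A\cup L}Q_{\lfloor z\rfloor}$. Then

$$qB\subset A\cup L\subset B. \tag{8}$$

Every $z\in B$ satisfies $H(qz)\ge T$. It also satisfies $H(z)\ge T-1$. Otherwise some $z'=\rho z$ with $1<\rho<q$ would have $H(z')=T-1$, and then

$$H(qz)\le H(qz')\le T-1+\varepsilon+\omega(T)<T .$$

The union defining $B$ is countable. Write it as an increasing limit of finite subunions $B_n$ containing $L$. The minimal corners of $B_n$ lie below $(a_1,a_2)$, so $B_n$ and $qB_n$ are admissible. Hence (7) holds for $D=B$ and for $D=qB$.

*Step 3.* Apply (7) to $\mu=\nu$, with $D=B$ and with $D=qB$. Apply it also to $\mu=e^\varepsilon P(q\,\cdot)$ and $D=B$. This is allowed, because that measure has relative error at most $e^{\omega(T)}-1\le2\varepsilon^2$ on $\mathcal W_T$.

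As $P(B)\ge e^{-T}$, we find that $P(qB)$, $\nu(qB)$ and $\nu(B)$ all equal $(1+O(\varepsilon))P(B)$, with absolute constants. By (8), $\nu(A\cup L)=(1+O(\varepsilon))P(A\cup L)$. Removing $L$ gives (3). $\square$

**Proof [Theorem 2.1]:**

Assume (a), fix $s>0$ and put $T=\log(1/P(A))$. By Condition Q, the measure $\nu=e^sP((1+s/T)\,\cdot)$ has relative error $o(1)$ on the quadrants with corners in $\mathcal W_T$. Theorem 3.1 gives $\overline F_A(s/T)\to e^{-s}$ uniformly in $A$. Monotonicity makes the convergence uniform in $s$, which is (b).

Statement (b) implies (a) by taking $A=Q_z$, and implies (c) by taking $\xi=0$. To deduce (b) from (c) we need a lemma. Let $\mathcal V$ be the set of pointwise limits on $(0,\infty)$ of sequences of functions (1), and let $V_0(s)=e^{-s}$.

**Lemma A** *$V_0$ is not a finite linear combination of other members of $\mathcal V$.*

*Proof:* Let $V=\lim\overline V_{\xi_n,\sigma_n}$ be positive everywhere. The hazard rates are $1/(\sigma_n+\xi_ns)$, and for each fixed $s$ they are eventually positive. Along a subsequence, the direction of $(\sigma_n,\xi_n)$ therefore converges to a nonnegative unit vector, and its length converges in $[0,\infty]$.

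A zero limit of the length would force $V=0$. An infinite limit makes $V$ constant. A finite positive limit gives $V(s)=C(\sigma+\xi s)^{-1/\xi}$ with $\xi>0$ and $\sigma\ge0$, or $V(s)=e^{-s/\sigma}$ with $\sigma>0$.

Thus each member of $\mathcal V$ is eventually zero, a constant, a power or an exponential. Suppose a linear relation as in the lemma holds. Restrict it to large $s$ and continue it analytically to $\mathbb C\setminus(-\infty,0]$. Along $s=\mathrm i-t$, $t\to\infty$, constants and powers stay bounded. A nontrivial combination of exponentials with distinct positive rates does not, which is a contradiction. $\square$

Assume (c), and let $P(A_n)=e^{-T_n}\to0$. By Helly's theorem, it suffices to show that any pointwise limit $V$ of $\overline F_{A_n}(\cdot/T_n)$ on $(0,\infty)$ equals $V_0$. Suppose that $V\ne V_0$.

Fix $b>0$ with $b\ne1$, and choose $B_n=\{z_1\ge t_n\}$ with $P(B_n)=bP(A_n)$. Then $t_n\sim T_n$, so $\overline F_{B_n}(\cdot/T_n)\to V_0$. Pass to a subsequence along which

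$$\frac{P(A_n\cup B_n)}{P(A_n)}\to a_1\ge\max(1,b),\qquad\frac{P(A_n\cap B_n)}{P(A_n)}\to a_2\le\min(1,b),$$

and along which $\overline F_{A_n\cup B_n}(\cdot/T_n)\to V_1$ and $\overline F_{A_n\cap B_n}(\cdot/T_n)\to V_2$. By (c), the functions $V,V_1,V_2$ belong to $\mathcal V$. Dilations commute with unions and intersections, so

$$a_1V_1+a_2V_2=V+bV_0,\qquad a_2V_2\le V\le a_1V_1 .$$

Lemma A gives $a_11_{\{V_1=V_0\}}+a_21_{\{V_2=V_0\}}=b$.

If $b<1$, this forces $V_2=V_0$ and $a_2=b$, so $V\ge bV_0$. If $b>1$, it forces $V_1=V_0$ and $a_1\le b$, so $V\le bV_0$. Letting $b\to1$ from both sides gives $V=V_0$, a contradiction. $\square$

**Proof [Proposition 2.1]:**

Start from the uniform law on the unit square. Spread the mass $1/16$ of $[1/4,1/2]^2$ uniformly over the diagonal $u_1+u_2=3/4$ of that square. Let $(U_1,U_2)$ have the resulting copula, put $Z_j=-\log U_j$, and let $Z_3$ be an independent standard exponential variable.

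Then $H(z)=z_1+z_2+z_3+\psi(z_1,z_2)$, where $\psi$ is continuous with compact support. So Condition Q holds.

Consider $A_t=\{e^{-z_1}+e^{-z_2}\le3/4,\ z_3\ge t\}$. For $x>0$, the set $(1+x)A_t$ misses the singular part of the law. Hence $\overline F_{A_t}(x)\le15/16$ for all $x>0$. Its distance from every function (1) is therefore at least $1/16$, although $P(A_t)\to0$. $\square$

**Proof [Theorem 3.2]:**

Write $\kappa=\kappa_A(\eta)$. For a chain $w_0<\dots<w_N$ put

$$z^i=\gamma(w_i),\qquad v^i=z^{i-1}\wedge z^i,\qquad c^i=z^{i-1}\vee z^i,\qquad R_i=[v^i,c^i].$$

*Upper bound.* Fix $M>0$ and let $w_0=-M$. Choose $w_i\le M$ successively, as large as possible subject to (4). The ratio $P(R(w,w'))/S(\gamma(w)\vee\gamma(w'))$ is continuous and vanishes for $w=w'$. So the chain reaches $M$ in finitely many steps, with equality in (4) at every step except possibly the last.

Let $B^-$ be the union of the open quadrants with corners $z^0,\dots,z^N$, and let $B^+=\bigcup_iQ_{v^i}$. Then

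$$B^-\subset A\subset B^+\cup\{|x-y|>M\}.$$

Moreover $B^+\setminus B^-\subset\bigcup_iR_i$ up to a $P$-null set, so $P(B^+)\le P(B^-)+\kappa$.

Since $S(c^N)\le P(A)$, the choice of the chain gives

$$\Sigma:=\sum_iS(c^i)\le\kappa/\eta+P(A).$$

Applying (6) to $B^-$ and $B^+$, and noting that $v^i\vee v^{i+1}=z^i$, we get

$$\sum_iS(z^i)\le P(A)+\Sigma,\qquad\sum_iS(v^i)\le2P(A)+\kappa+\Sigma .$$

The constraint on $\nu$ extends to open quadrants by monotone limits. A second use of (6) yields

$$\nu(B^+)\le P(B^+)+\eta\big(3P(A)+\kappa+2\Sigma\big)\le P(A)+4\kappa+5\eta P(A),$$

$$\nu(B^-)\ge P(B^-)-\eta\big(P(A)+2\Sigma\big)\ge P(B^+)-3\kappa-3\eta P(A).$$

Both measures are finite, so the upper bound follows as $M\to\infty$.

*Lower bound.* Take any chain of $\eta$-light rectangles and discard those of mass zero. Put $a_i^-=v^i-\delta\mathbf 1\notin A$ and $a_i^+=c^i+\delta\mathbf 1\in A$. For small $\delta>0$ we have $S(c^i)\le\frac54S(a_i^+)$, and each horizontal or vertical line meets at most two of the rectangles $[a_i^-,a_i^+]$.

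Define $\nu^\pm$ by moving one fifth of $P|_{R_i}$ to the point $a_i^\pm$, for every $i$. The $i$-th move affects $Q_z$ only if $z\le a_i^+$ and $z\not\le a_i^-$. This happens for at most four indices, and each of them has $P(R_i)\le\frac54\eta S(z)$. So both measures satisfy the constraint.

As $\nu^+(A)-\nu^-(A)=\frac15\sum_iP(R_i)$, we obtain $D_A(\eta)\ge\kappa/10$. The measure $(1+\eta)P$ gives $D_A(\eta)\ge\eta P(A)$. Together these prove the lower bound. $\square$

**Proof [Theorem 3.3]:**

For a law $\mu$ on $\mathbb R^d$ and an interval $J$ with $\mu(x_1\in J)>0$, let $\mu^J$ be the conditional law of $(x_2,\dots,x_d)$ given $x_1\in J$. Let $\mathcal M_1$ contain all laws on $\mathbb R$. Say that $\mu\in\mathcal M_d$ if its first margin is continuous, every $\mu^J$ belongs to $\mathcal M_{d-1}$, and $\mu^J(B)\le\mu^{J'}(B)$ for all Borel upper sets $B$ whenever $J'$ adjoins $J$ on the right.

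Products and marginals of MTP$_2$ functions are MTP$_2$, and bounded increasing functions are nonnegatively correlated under an MTP$_2$ density (Karlin and Rinott, 1980). Applied to $f1_J(x_1)$ and $f1_{J\cup J'}(x_1)$, these facts show that MTP$_2$ laws belong to $\mathcal M_d$. The stochastically increasing laws of the theorem belong to $\mathcal M_2$ directly.

Here an orthant is any product of upper subsets of $\mathbb R$. The hypothesis on $\nu$ extends to these sets by monotone limits.

**Lemma B** *Let $\mu_1,\dots,\mu_m\in\mathcal M_d$, let $A$ be a Borel upper set, possibly empty or full, and let $0<\varepsilon\le1$. There are functions $f^-\le1_A\le f^+$, each a sum of at most $K(\ell/\varepsilon)^{d-1}$ terms $\pm1_Q$ with $Q$ an orthant, such that*

$$\int(f^+-f^-)\,d\mu_i\le K\varepsilon(\mu_i(A)+p),\qquad\mu_i(Q)\le K(\mu_i(A)+p)$$

*for every $i$ and every orthant used. The constant depends only on $d$ and $m$.*

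*Proof:* For $d=1$ take $f^\pm=1_A$. For $d\ge2$, let $A_t$ be the section of $A$ at $x_1=t$, with $A_{-\infty}=\emptyset$ and $A_\infty=\mathbb R^{d-1}$. A finite partition of $\mathbb R$ into intervals $J=[t,t')$ gives upper sets

$$A^-=\bigcup_JJ\times A_t\ \subset\ A\ \subset\ A^+=\bigcup_JJ\times A_{t'}.$$

For each $i$, choose consecutive intervals $J_0,\dots,J_N$, with $N=\lceil\ell/\varepsilon\rceil$, whose probabilities under the first margin of $\mu_i$ are proportional to $e^{-\varepsilon k}$. The last has probability at most $2\varepsilon e^{-\ell}\le\varepsilon p$. For every upper set $B$ we have $\mu_i(J_k\times B)\le e^\varepsilon\mu_i(J_{k+1}\times B)$. Summing over $k$ gives

$$\mu_i(A^+)\le e^\varepsilon\mu_i(A^-)+\varepsilon p .$$

Refining a partition shrinks $A^+$ and enlarges $A^-$. So the common refinement of these $m$ partitions, which has at most $K\ell/\varepsilon$ intervals, satisfies $\mu_i(A^+\setminus A^-)\le2\varepsilon(\mu_i(A)+p)$ for all $i$.

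For each interval $J=[t,t')$ of the refinement, consider those of the $2m$ laws $\mu_i^J$ and $\mu_i^{[t,\infty)}$ that are defined. Apply the induction hypothesis to these laws. It gives an upper function $f_J^+$ for $A_{t'}$ and a lower function $f_J^-$ for $A_t$. Put

$$f^\pm=\sum_J\big(1_{[t,\infty)}-1_{[t',\infty)}\big)\otimes f_J^\pm .$$

The number of terms is as claimed. Averaging the bounds for $\mu_i^J$ over $J$ gives

$$\int(f^+-f^-)\,d\mu_i\le\mu_i(A^+\setminus A^-)+K\varepsilon(\mu_i(A^+)+p)\le K\varepsilon(\mu_i(A)+p).$$

Finally, $[t,\infty)\times A_{t'}\subset A^+$. For an orthant $Q$ used in $f_J^\pm$, the bound for $\mu_i^{[t,\infty)}$ therefore gives

$$\mu_i([t',\infty)\times Q)\le\mu_i([t,\infty)\times Q)\le K(\mu_i(A^+)+p)\le K(\mu_i(A)+p).\qquad\square$$

Apply Lemma B to $P$ alone, and integrate $f^\pm$ against $\nu$ and $P$. This gives

$$|\nu(A)-P(A)|\le K\big(\varepsilon+\eta(\ell/\varepsilon)^{d-1}\big)(P(A)+p).$$

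The choice $\varepsilon=(\eta\ell^{d-1})^{1/d}$ proves (5). $\square$

**Proof [Proposition 3.1]:**

Partition $[0,\infty)^d$ into the cubes $I_k=\varepsilon(k+[0,1)^d)$, and write $|k|=\sum_jk_j$. In each cube with $|k|=n$, split every side at its conditional median. Let $g$ be the product of the $d$ signs that equal $+1$ on the upper parts and $-1$ on the lower parts. Put $g=0$ elsewhere, and let $d\nu=(1+g)\,dP$. This law has the margins of $P$.

Let $A$ consist of the cubes with $|k|>n$, together with the uppermost of the $2^d$ pieces of each cube with $|k|=n$. It is a failure region.

The cubes with $|k|=j$ have total mass $m_j=\binom{j+d-1}{d-1}(1-e^{-\varepsilon})^de^{-\varepsilon j}$. For $j\ge n$ we have $e^{-\varepsilon}\le m_{j+1}/m_j\le e^{-\varepsilon/2}$. Hence

$$p\asymp m_n/\varepsilon\asymp(n\varepsilon)^{d-1}e^{-n\varepsilon},\qquad\ell\asymp n\varepsilon,\qquad\nu(A)-P(A)=2^{-d}m_n\asymp\varepsilon p .$$

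The integral of $g$ over $Q_z\cap I_k$ vanishes unless $z\in I_k$ and $|k|=n$. In that case its absolute value is at most $\varepsilon^de^{-n\varepsilon}$. This is bounded both by $e^d\varepsilon^dS(z)$ and by $K\varepsilon^dp\,\ell^{1-d}$. $\square$

**Proof [Proposition 4.1]:**

Let $H(z)\to\infty$ and $r=1+s/H(z)$.

*(i)* By symmetry and passage to subsequences, assume that $z_1\ge z_2$ and $z_1-z_2\to w\in[0,\infty]$. Then $z_1\to\infty$ and

$$e^{z_1}S(z)\to R(1,e^w)>0. \tag{9}$$

For $w=\infty$ this follows from monotonicity, the bound $S(z)\le e^{-z_1}$ and $R(1,\infty)=1$. The same limit holds at $rz$. So $H(z)\sim z_1$ and $H(rz)-H(z)=(r-1)z_1+o(1)\to s$.

*(ii)* Here $H=l+\psi$, where $l$ is homogeneous of order one and $\psi(z)=-\log h(e^{-z_1},e^{-z_2})$ is bounded. Since $|u^r-u|\le r-1$ on $[0,1]$, we have $\psi(rz)-\psi(z)\to0$. Also $(r-1)l(z)\to s$.

*(iii)* Condition Q is immediate on the axes. Elsewhere it suffices to prove $z\cdot\nabla H(z)\sim H(z)$ and integrate along rays.

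Let $\zeta$ be the standardized Gaussian or Student vector, with correlation matrix $\Omega$. Write $z_j=\Lambda(x_j)$, where $x_j>0$ and $\Lambda(t)=-\log(2\,\mathbb P[\zeta_1>t])$. Put $h(x)=-\log\mathbb P[\zeta\ge x]$ and $v=\Lambda/\Lambda'$. Then $H(z)=h(x)$ and

$$z\cdot\nabla H=v(x_1)\partial_1h+v(x_2)\partial_2h .$$

In the Gaussian case, $v(t)-t/2$ is bounded and $W=\frac12\zeta^\top\Omega^{-1}\zeta$ is standard exponential. Differentiating under translation and under dilation gives

$$\nabla h=\mathbb E[\Omega^{-1}\zeta\mid\zeta\ge x],\qquad\tfrac12x\cdot\nabla h=\mathbb E[W\mid\zeta\ge x]-1 .$$

Let $w$ be the minimum of $W$ on $Q_x$. Then $w\le\mathbb E[W\mid\zeta\ge x]\le h+1$. The quadrant contains a unit square with a corner at the minimizer, so $h\le w+O(1+\sqrt w)$. Thus $|\nabla h|=O(\sqrt h)$ and $z\cdot\nabla H=h+O(\sqrt h)$.

In the Student case with $m$ degrees of freedom, $v(t)=t(\log(1+t)+O(1))$. The density $f$ satisfies $f(y)\asymp|y|^{-m-2}$ and $y\cdot\nabla\log f(y)\to-m-2$ at infinity. For $x_1\ge x_2>0$ and $x_1\to\infty$, this gives

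$$h=m\log x_1+O(1),\qquad x\cdot\nabla h\to m,\qquad\partial_2h=O(1/x_1).$$

Both partial derivatives are nonnegative, so

$$z\cdot\nabla H=\big(\log(1+x_1)+O(1)\big)\,x\cdot\nabla h-x_2\,\partial_2h\,\log\frac{1+x_1}{1+x_2}.$$

The last term is bounded, and hence $z\cdot\nabla H\sim h$. $\square$

## References

[1] A. A. Balkema and L. de Haan. Residual life time at great age. *Ann. Probab.*, 2:792–804, 1974.

[2] H. W. Block and T. H. Savits. Multivariate increasing failure rate average distributions. *Ann. Probab.*, 8:793–801, 1980.

[3] S. G. Coles and J. A. Tawn. Statistical methods for multivariate extremes: an application to structural design. *Appl. Statist.*, 43:1–48, 1994.

[4] A. Córdoba and R. Fefferman. A geometric proof of the strong maximal theorem. *Ann. of Math.*, 102:95–100, 1975.

[5] L. de Haan and A. K. Sinha. Estimating the probability of a rare event. *Ann. Statist.*, 27:732–759, 1999.

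[6] C. de Valk. Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes*, 19:687–717, 2016.

[7] E. Di Bernardino, V. Maume-Deschamps, and C. Prieur. Estimating a bivariate tail: a copula based approach. *J. Multivariate Anal.*, 119:81–100, 2013.

[8] G. Draisma, H. Drees, A. Ferreira, and L. de Haan. Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli*, 10:251–280, 2004.

[9] H. Drees and L. de Haan. Estimating failure probabilities. *Bernoulli*, 21:957–1001, 2015.

[10] J. H. J. Einmahl, L. de Haan, and V. I. Piterbarg. Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.*, 29:1401–1423, 2001.

[11] P. Embrechts, A. Höing, and A. Juri. Using copulae to bound the Value-at-Risk for functions of dependent risks. *Finance Stoch.*, 7:145–167, 2003.

[12] M. Gupta and A. Deo. An extreme value perspective on learning stress laws. arXiv:2607.10700, 2026.

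[13] A. Juri and M. V. Wüthrich. Tail dependence from a distributional point of view. *Extremes*, 6:213–246, 2003.

[14] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.*, 10:467–498, 1980.

[15] H. Niederreiter and J. M. Wills. Diskrepanz und Distanz von Maßen bezüglich konvexer und Jordanscher Mengen. *Math. Z.*, 144:125–134, 1975.

[16] J. Pickands, III. Statistical inference using extreme order statistics. *Ann. Statist.*, 3:119–131, 1975.

[17] J. L. Wadsworth and J. A. Tawn. A new representation for multivariate tail probabilities. *Bernoulli*, 19:2689–2714, 2013.
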